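# Weighted Clustering Improves Every Point in a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boosting theorem of Nock and Nielsen states that, under suitable reweighting, the fraction of points whose clustering loss has not decreased falls exponentially. With advantage $\gamma$ per round, this bound and its successors need about $\gamma^{-2}\ln m$ rounds to reach all $m$ points. We remove the dependence on $m$ for $k$-means and mixture losses whose parameters move by bounded steps. A new weighting rule keeps the exponential bound, and makes the fraction exactly zero after $O\big((k\gamma^{-2}+k^{2/3}\gamma^{-4})\ln(2k/\gamma)\big)$ rounds, whatever the number of points and the dimension. For every $k\ge 2$, this is optimal in both $k$ and $\gamma$ up to the logarithm.

**Keywords:** Clustering algorithms, Boosting, On-line learning.

## 1 Introduction

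Reweighting the data is the mechanism behind boosting, and Nock and Nielsen showed how to carry it over to clustering [1, 2]. In their framework, an arbitrary clustering step is only asked to gain a small *advantage* on the current weights. Their main result (Lemmata 3.8 and 3.9 in [1]) is the analogue of the training error theorem of boosting [3]: the fraction of points that have not improved is at most a product of normalization coefficients. With bounded loss variations and advantage $\gamma$, this product is $\exp(-\Omega(\gamma^2T))$ after $T$ rounds.

Bounds of this kind are now well understood. Boost-by-majority and drifting games give the optimal fraction [4, 5], and quantile regret bounds dispense with tuning and adapt to variances [6, 7, 8, 9]. In the worst case, all of them need order $\gamma^{-2}\ln m$ rounds before they cover every one of the $m$ points. For arbitrary loss variations, this cannot be avoided [4].

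The variations met in clustering are not arbitrary, however. Their sum is always the difference between the losses of just two clusterings. This paper shows that, as a consequence, exponential decay can be turned into termination after a number of rounds that depends neither on $m$ nor on the dimension. Let $T^*$ be the number of rounds that the best weighting rule needs to improve every point, and let $D=k+k^{2/3}\gamma^{-2}$. For $k,m\ge2$ and $\gamma$ below an absolute constant, we prove

$$\Omega\Big(\frac{\min\{\ln m,\ D\}}{\gamma^2}\Big)\ \le\ T^*\ \le\ O\Big(\frac{\min\{\ln m,\ D\ln(2k/\gamma)\}}{\gamma^2}\Big). \tag{1.1}$$

Section 2 fixes the model and reviews earlier bounds. Section 3 gives the weighting rule and its analysis. Section 4 builds the instances that prove the lower bound, and Section 5 concludes.

## 2 Definitions and Preliminaries

Let $S$ be a set of $m$ points. The norm $\|\cdot\|$ is Euclidean, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Each $x\in S$ has a feature vector $\phi(x)$, of arbitrary dimension, with $\|\phi(x)\|\le1$. At round $t$, cluster $i\in\{1,\dots,k\}$ gives $x$ the value

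$$p_t^i(x)=g(x)\exp\big(\theta_t^i\cdot\phi(x)\big),$$

where $g>0$ is fixed. A constant feature can absorb normalizers and mixing proportions. We write $\Theta_t$ for the matrix with rows $\theta_t^i$.

With *hard* membership, as in $k$-means, $p_t(x)=\max_i p^i_t(x)$. With *soft* membership, as in EM, $p_t(x)=\sum_i p^i_t(x)$. In both cases the loss of $x$ is $L_t(x)=-\ln p_t(x)$ [10]. Algorithm 1 is the scheme of [1], with the choice of weights left open.

> **Algorithm 1:** Abstract weighted clustering
>
> **Input:** point set $S$, initial clustering $\Theta_0$
>
> **for** $t=0,1,\dots$ **do**
>
> [1.] a *weighting rule*, which knows $S,\phi,\Theta_0,\dots,\Theta_t$, picks a distribution $w_t$ on $S$;
>
> [2.] a *clustering step*, which sees $w_t$, returns $\Theta_{t+1}$.

**Definition 2.1.** *The variation at round $t$ is $d_t=L_{t+1}-L_t$, and the advantage is $\gamma_t=-w_t\cdot d_t$. A run has unit steps if $\|\theta^i_{t+1}-\theta^i_t\|\le1$ for all $t$ and $i$.*

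Unit steps imply $|d_t(x)|\le1$. For $k$-means, suppose that the points and centers lie in the ball of radius $R$ about the origin. The Gaussian with mean $\mu$ and identity covariance corresponds to

$$\phi(x)=\tfrac1{\sqrt2}\,(x/R,\ 1),\qquad \theta=\sqrt2\,\big(R\mu,\ -\|\mu\|^2/2\big). \tag{2.1}$$

The run has unit steps if each center moves by at most $1/(2R)$ per round. With hard membership, scaling all the $\theta_t^i$ scales $d_t$ by the same factor. Any other bound on the displacements therefore only changes the unit in which advantages are measured.

**Definition 2.2.** *$T^*(m,k,\gamma)$ is the least $T$ for which some weighting rule guarantees the following. For every set of at most $m$ points in any dimension, and every hard membership run with unit steps and advantages $\gamma_t\ge\gamma$, there is a round $t\le T$ at which $L_t(x)<L_0(x)$ for all $x\in S$.*

The rule of [1] starts from uniform weights and sets $w_{t+1}\propto w_t e^{-c_td_t}$, where $c_t$ is chosen so that $w_{t+1}\cdot d_t=0$. If all the $c_t$ happen to equal one value $-\eta<0$, Lemma 3.9 of [1] gives

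$$\frac{|\{x\in S: L_t(x)\ge L_0(x)\}|}{m}\le\prod_{r<t}Z_r,\qquad Z_r=\sum_{x\in S}w_r(x)e^{\eta d_r(x)}. \tag{2.2}$$

If the $c_t$ are negative and non-increasing, Lemma 3.8 of [1] gives a similar bound, with $L_0$ replaced by one particular weighted average of past losses.

Inequality (2.2) covers every point once the product is below $1/m$, and for exponential weights this dependence on $m$ is real. Take $k=1$, one point with $\phi=-1$ and all others with $\phi=1$, and let $\theta$ grow by $1$ per round. The lone point gets steadily worse, yet the advantage stays at least $1/2$ for $\ln((m-1)/4)/(2\eta)$ rounds.

There are known ways to avoid $\ln m$. For $k=1$ the variations are linear in $\phi$, and on-line gradient descent on the convex hull of $\phi(S)$ gives $T^*=O(\gamma^{-2})$ [11]. More generally, one can exploit low rank [12], or the bounded combinatorial dimension of the class of possible variations [13, 14, 15]. For $k\ge2$, this class has no such bound. If $\phi(x)=(e_x,1)/\sqrt2$ with orthonormal $e_x$, then every pattern in $\{\pm1/\sqrt2\}^S$ is the variation of a unit step from some 2-clustering. What we use instead is that each step must start where the previous one ended.

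## 3 Weighted Clustering with Cells

The rule groups into *cells* the points that the run has not yet told apart. Each cell is represented by a distribution, its *proxy*, and its weight does not depend on how many points it contains. A proxy need not imitate a point round by round. Since variations telescope, the two only need to have improved by similar amounts when the proxy is adopted and when it is abandoned.

### 3.1 General Scheme

The parameters are a horizon $T$, reals $\eta,\sigma\in(0,1]$, and an integer $q\ge k^{1/3}$. Put

$$\lambda=\lceil\sigma^2T\rceil,\qquad \epsilon=\sigma\lambda .$$

A *tracker* is a partition of $S$ into cells, refined over time. A cell $C$ has a mass $a_C>0$, an *anchor* vector $z$, a proxy $\nu_C$, and the *date* at which that proxy was chosen. A tracker begins with the single cell $S$ and the anchor $0$. We describe a tracker launched at round $0$. One launched later shifts its clock accordingly.

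Let $U$ be a finite list of vectors of norm at most $1$. To *cut* a cell along $U$ with length $s$, we look, for each of its points $x$, for the first $u\in U$ with $u\cdot(\phi(x)-z)\ge s$. If there is one, $x$ *moves* to a new cell, indexed by $u$, with anchor $z+su$. The other points form the *remainder*, which keeps the anchor $z$. A move satisfies the perceptron inequality

$$\|\phi(x)-z-su\|^2\le\|\phi(x)-z\|^2-s^2 . \tag{3.1}$$

Hence $\phi(x)$ is always within distance $1$ of its anchor, and the squared lengths of all the moves of $x$ sum to at most $1$. Unless stated otherwise, a divided cell shares its mass equally among its nonempty parts. Empty parts are discarded.

**Definition 3.1.** *A distribution $\nu$ on vectors is flat if, for all $u_1,\dots,u_k$ of norm at most $1$,*
$$\mathbb E_{y\sim\nu}\max_{i}|u_i\cdot y|\le3\sigma .$$
*The type of a point $x$ is the vector $(\lfloor-\ln\bar\rho_i(x)\rfloor)_{i\le k}$, where $\rho_i=p_0^i/p_0$ and $\bar\rho_i=\max\{\rho_i,\ e^{-2T}/k\}$.*

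Algorithm 2 relies on Lemma 3.1 below. That lemma supplies either a flat distribution on a cell, or a short list along which every point of the cell moves.

> **Algorithm 2:** Update of a tracker at round $t$
>
> [1.] If $t$ is a multiple of $q\lambda$, set $t_0\leftarrow t$ and divide every cell, keeping its anchor. Divide by type if $t=0$, and otherwise by the integer parts of the $k$ entries of $(\Theta_t-\Theta_0)\phi(x)$.
>
> [2.] If $t$ is a multiple of $\lambda$, refresh every cell.
>
> [3.] If $t$ is not a multiple of $\lambda$, cut every cell along $\{\pm(\theta^i_t-\theta^i_r)/\lambda\}_{i\le k}$ with length $\sigma$, where $r$ is its date. The remainder keeps the proxy, the date, and a fraction $T/(T+1)$ of the mass. Each other part gets a fraction $1/(2k(T+1))$ and is refreshed.
>
> **To refresh a cell:**
>
> [a.] Cut it along $\{\pm(\theta^i_t-\theta^i_{t_0})/(q\lambda)\}_{i\le k}$ with length $\sigma/q$.
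>
> [b.] If the remainder is nonempty, apply Lemma 3.1 to its vectors $\phi(x)-z$. If a flat distribution is returned, it becomes the proxy of the remainder, with date $t$. If a list is returned, cut the remainder along it with length $\sigma/q$.
>
> [c.] Refresh every part whose points moved in [a.] or [b.].

By (3.1), refreshing terminates. A proxy is never edited, even when points of its support later leave the cell. Algorithm 3 combines trackers with the usual exponential weights.

> **Algorithm 3:** Cell-Weighting$(S,k,T,\eta,\sigma,q)$
>
> **Initialization:** give each point the mass $a(x)=1/m$;
>
> **for** $t=0,\dots,T-1$ **do**
>
> [1.] let $W_t$ be the total mass of all points and cells, and launch a new tracker with mass $W_t/T^2$;
>
> [2.] update every tracker by Algorithm 2;
>
> [3.] pick $w_t(x)\propto a(x)+\sum_C a_C\,\nu_C(x)$, summing over the cells of all trackers;
>
> [4.] receive $\Theta_{t+1}$ from the clustering step;
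>
> [5.] multiply each $a(x)$ by $e^{\eta d_t(x)}$, and each $a_C$ by $\sum_y\nu_C(y)e^{\eta d_t(y)}$.

Several ingredients are borrowed. Sharing mass among the parts of a cell is the device of branching experts [16]. Describing a vector by a few perceptron moves is a standard covering argument [13, 17]. Launching a fresh copy at each round comes from adaptive regret [18].

### 3.2 Properties of the cells

An anchor is not a point of $S$, so it cannot be given weight. The first Lemma says that either some distribution on the cell behaves like the anchor, or the cell is cheap to cut. The minimax theorem serves a similar purpose in [15], and part (ii) uses the duality behind robust mean estimation [19].

**Lemma 3.1.** *Let $Y$ be a finite nonempty family of vectors of norm at most $1$.*

*(i) Either $Y$ carries a flat distribution, or there is a list $U$ of $O(k^2\sigma^{-4}\ln(5/\sigma))$ vectors of norm at most $1$ such that $\max_{u\in U}u\cdot y\ge\sigma$ for all $y\in Y$.*

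*(ii) One can find in polynomial time either a flat distribution on $Y$, or a list $U$ of at most $2k\sigma^{-2}$ unit vectors such that $\max_{u\in U}u\cdot y\ge\sigma/\sqrt k$ for all $y\in Y$.*

*Proof.* (i) Put $\beta=\sigma/k$. For $\|u\|\le1$, let $Y_u=\{y\in Y:|u\cdot y|>2\sigma\}$. If some $\nu$ has $\nu(Y_u)\le\beta$ for all $u$, then $\mathbb E_\nu\max_i|u_i\cdot y|\le2\sigma+k\beta=3\sigma$, so $\nu$ is flat.

Suppose there is no such $\nu$. There are finitely many distinct sets $Y_u$, so the minimax theorem gives a random vector $u$ with $\Pr[y\in Y_u]>\beta$ for every $y\in Y$. The matrix $A=\mathbb E\,uu^\top$ has trace at most $1$. Let $\Pi$ project onto its eigenvectors of eigenvalue at least $\tau=\beta\sigma^2/8$. The rank of $\Pi$ is at most $1/\tau$.

For every $y\in Y$ we have $\mathbb E\,(u\cdot(y-\Pi y))^2\le\tau$. By Markov's inequality, $|u\cdot(y-\Pi y)|>\sigma/2$ has probability at most $\beta/2$. Therefore

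$$\Pr\big[\,|u\cdot\Pi y|>3\sigma/2\,\big]\ge\beta/2 . \tag{3.2}$$

Take a maximal subset of $\Pi Y$ with pairwise distances greater than $\sigma/2$. By comparing volumes, it has at most $(5/\sigma)^{1/\tau}$ elements. Draw $\lfloor 2\ln(5/\sigma)/(\beta\tau)\rfloor+1$ independent copies of $u$. By a union bound, with positive probability every element of the subset satisfies the event in (3.2) for some copy. Every $\Pi y$ is within $\sigma/2$ of such an element, so the vectors $\pm\Pi u$, over all copies, form the required list.

(ii) By semidefinite duality,

$$\min_\nu\ \big\|\mathbb E_\nu\, yy^\top\big\|_{\rm op}=\max_{A\succeq0,\ \operatorname{tr}A=1}\ \min_{y\in Y}\ y^\top Ay .$$

Solving both sides to accuracy $\sigma^2/k$ gives either a $\nu$ of value at most $9\sigma^2/k$, or an $A$ of value at least $2\sigma^2/k$. In the first case, $\mathbb E_\nu\max_i|u_i\cdot y|\le(\sum_i\mathbb E_\nu(u_i\cdot y)^2)^{1/2}\le3\sigma$.

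In the second case, the eigenvalues of $A$ below $\sigma^2/k$ contribute at most $\sigma^2/k$ to $y^\top Ay$. There are at most $k\sigma^{-2}$ other eigenvalues, and their sum is at most $1$. So for each $y$, one of their unit eigenvectors $u$ has $(u\cdot y)^2\ge\sigma^2/k$. List these eigenvectors with both signs. □

We use (i) with $q=\lceil k^{1/3}\rceil$, or (ii) with $q=\lceil\sqrt k\,\rceil$. In both cases, a cut in step [b.] moves every point of the remainder, so every cell has a proxy after an update. The next Lemma shows that the type captures all that matters about the initial clustering. Write $\Delta_t=L_t-L_0$.

**Lemma 3.2.** *There are at most $(3kT)^k$ types. In a run with unit steps, if $x$ and $y$ have the same type and $t\le T$, then*
$$|\Delta_t(x)-\Delta_t(y)|\le2+\|(\Theta_t-\Theta_0)(\phi(x)-\phi(y))\|_\infty .$$

*Proof.* Each coordinate of a type takes at most $2T+\ln k+1\le3kT$ values.

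Let $\bigoplus$ denote the maximum for hard membership and the sum for soft membership. Put $v(x)=(\Theta_t-\Theta_0)\phi(x)\in[-T,T]^k$. Since $\bigoplus_i\rho_i(x)=1$,

$$e^{-\Delta_t(x)}=\bigoplus_i\rho_i(x)e^{v_i(x)}\ge e^{-T}.$$

Replacing $\rho_i$ by $\bar\rho_i$ adds at most $e^{-T}$ to this expression, so it raises its logarithm by an amount in $[0,\ln2]$. Points of the same type have $|\ln\bar\rho_i(x)-\ln\bar\rho_i(y)|\le1$ for all $i$. The modified logarithms for $x$ and $y$ thus differ by at most $1+\|v(x)-v(y)\|_\infty$, and the claim follows. □

Now fix a run with unit steps, a tracker launched at round $0$, and a point $x$. Let $\nu_r$ be the proxy of the cell containing $x$ after the update of round $r$.

**Lemma 3.3.** *The point $x$ receives at most $3\sigma^{-2}$ proxies, and for every $t\le T$,*
$$\sum_{r<t}\nu_r\cdot d_r\ \ge\ \Delta_t(x)-24\sigma T-45\sigma^{-2}.$$

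*Proof.* A new proxy is received either at a multiple of $\lambda$, which happens at most $\lceil\sigma^{-2}\rceil\le2\sigma^{-2}$ times, or after a move of length $\sigma$ in step [3.], which happens at most $\sigma^{-2}$ times by (3.1).

Divide the rounds before $t$ at these dates. Consider one resulting interval $r,\dots,r'-1$, with proxy $\nu$ and anchor $z$. We have $r'-r\le\lambda$, and the interval contributes $\nu\cdot(\Delta_{r'}-\Delta_r)$ to the sum.

At date $r$, the point $x$ and every $y$ in the support of $\nu$ lay in the same remainder of step [a.]. They therefore have the same type. With $t_0$ taken at that date, steps [1.] and [a.] give respectively

$$\|(\Theta_{t_0}-\Theta_0)(\phi(x)-\phi(y))\|_\infty\le1,\qquad \|(\Theta_r-\Theta_{t_0})(\phi(x)-\phi(y))\|_\infty\le2\epsilon. \tag{3.3}$$

By Lemma 3.2, $|\nu\cdot\Delta_r-\Delta_r(x)|\le3+2\epsilon$.

The rows of $\Theta_{r'}-\Theta_r$ have norm at most $\lambda$, so flatness gives

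$$\mathbb E_{y\sim\nu}\|(\Theta_{r'}-\Theta_r)(\phi(y)-z)\|_\infty\le3\epsilon . \tag{3.4}$$

Either $r'-1=r$, or $x$ stayed in the remainder of step [3.] at round $r'-1$. In both cases $\|(\Theta_{r'-1}-\Theta_r)(\phi(x)-z)\|_\infty\le\epsilon$. After one more unit step,

$$\|(\Theta_{r'}-\Theta_r)(\phi(x)-z)\|_\infty\le\epsilon+1 . \tag{3.5}$$

Lemma 3.2 and (3.3)–(3.5) give $|\nu\cdot\Delta_{r'}-\Delta_{r'}(x)|\le4+6\epsilon$.

The interval therefore contributes at least $\Delta_{r'}(x)-\Delta_r(x)-7-8\epsilon$. Summing over at most $3\sigma^{-2}$ intervals and using $\epsilon\le\sigma^3T+1$ proves the Lemma. □

**Lemma 3.4.** *The fractions of mass passed on to the successive cells of $x$ by Algorithm 2 have product at least $e^{-M_0}$, where*
$$M_0=O\big((k+q^2\sigma^{-2})\ln(2kT/\sigma)\big).$$

*Proof.* We bound the negative logarithm of the fractions, step by step.

Step [1.] is executed at most $1+\sigma^{-2}/q$ times, with at most $(3kT)^k$ parts each time. Since $k/q\le q^2$, it contributes at most $(k+q^2\sigma^{-2})\ln(3kT)$.

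In step [3.], the rounds in which $x$ stays contribute at most $T\ln(1+1/T)\le1$. Those in which it moves contribute at most $\sigma^{-2}\ln(2k(T+1))$.

During refreshes, $x$ moves at most $q^2\sigma^{-2}$ times in all. Each cut [b.] that involves $x$ moves it. Each cut [a.] that involves $x$ either moves it, or is followed at once by a cut [b.] or by a new proxy. So $x$ undergoes at most $(2q^2+3)\sigma^{-2}$ such cuts. By Lemma 3.1, each has $(2k/\sigma)^{O(1)}$ parts. □

### 3.3 Properties of Algorithm 3

We can now state the main result. The coefficients $Z_r$ are those of (2.2), computed on the weights of Algorithm 3. Nothing is assumed about the advantages.

**Theorem 3.1.** *Run Algorithm 3 with $q=\lceil k^{1/3}\rceil$. There is*
$$M=O\big((k+q^2\sigma^{-2})\ln(2kT/\sigma)\big),$$
*independent of $m$ and of the dimension, such that the following holds for every run with unit steps, with hard or soft membership. For all $0\le s<t\le T$,*

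$$\frac{|\{x\in S:L_t(x)\ge L_0(x)\}|}{m}\le e^{1/T}\prod_{r<t}Z_r , \tag{3.6}$$

*and for every $x\in S$,*

$$L_t(x)\le L_s(x)+\frac1\eta\Big(M+\sum_{r=s}^{t-1}\ln Z_r\Big)+24\sigma T . \tag{3.7}$$

*The same holds with $q=\lceil\sqrt k\,\rceil$ and Lemma 3.1(ii). The weights are then computed in time polynomial in $m$, $k$, $T$, $1/\sigma$ and the dimension, in real arithmetic.*

*Proof.* Step [1.] of Algorithm 3 multiplies the total mass by $1+T^{-2}$, step [2.] does not increase it, and step [5.] multiplies it by exactly $Z_t$. Hence

$$W_t\le e^{1/T}\,W_s\prod_{r=s}^{t-1}Z_r . \tag{3.8}$$

After $t$ rounds, the point $x$ has mass $e^{\eta\Delta_t(x)}/m$, which is at least $1/m$ when $L_t(x)\ge L_0(x)$. Since $W_0=1$, (3.8) gives (3.6).

For (3.7), consider the tracker launched at round $s$. By Jensen's inequality, step [5.] of round $r$ multiplies the mass of a cell by at least $\exp(\eta\,\nu_C\cdot d_r)$. Apply Lemmata 3.3 and 3.4 with the clock shifted by $s$. After round $t-1$, the cell of $x$ in this tracker has mass at least

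$$\frac{W_s}{T^2}\exp\Big(-M_0+\eta\big(L_t(x)-L_s(x)-24\sigma T-45\sigma^{-2}\big)\Big).$$

This is at most $W_t$. Comparing with (3.8) and using $\eta\le1$ gives (3.7) with $M=M_0+2\ln T+1+45\sigma^{-2}$.

For the running time, there are at most $T$ trackers with at most $m$ cells each, and a point moves at most $q^2\sigma^{-2}$ times in each tracker. Lemma 3.1(ii) is thus called polynomially many times. □

Inequality (3.6) retains the product bound (2.2), up to the factor $e^{1/T}$. The gain is (3.7). It shows that the left-hand side of (3.6) is zero as soon as $\prod_{r<t}Z_r<\exp(-M-24\eta\sigma T)$, and this threshold does not involve $m$.

Since $|d_r|\le1$, Hoeffding's lemma gives

$$\ln Z_r\le-\eta\gamma_r+\eta^2/2 . \tag{3.9}$$

Put $\Lambda=\ln(2kT)$, and choose $q=\lceil k^{1/3}\rceil$, $\sigma=(q^2\Lambda/T)^{1/4}$ and $\eta=\sqrt{M/T}$. Then (3.7) and (3.9) give, for every $x\in S$,

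$$L_T(x)\le L_0(x)-\sum_{t<T}\gamma_t+O\big(\sqrt{kT\Lambda}+k^{1/6}T^{3/4}\Lambda^{1/4}\big). \tag{3.10}$$

If one of these choices of $\sigma$ and $\eta$ exceeds $1$, the error term is $\Omega(T)$ and (3.10) holds for any weights. Thus each single point collects the sum of all the advantages, up to a term sublinear in $T$.

### 3.4 Clustering under constant advantage

We now make the weak clustering assumption of [1], with a fixed lower bound $\gamma\in(0,1]$ on the advantages. Recall that $D=k+k^{2/3}\gamma^{-2}$.

**Theorem 3.2.** *There is an absolute constant $\kappa$ with the following property. Let $T\ge\kappa\,\gamma^{-2}D\ln(2k/\gamma)$, and run Algorithm 3 with $\eta=\gamma/4$, $\sigma=\gamma/200$ and $q=\lceil k^{1/3}\rceil$. In every run with unit steps and $\gamma_t\ge\gamma$, with hard or soft membership, every $x\in S$ satisfies*

$$L_T(x)\le L_0(x)-\gamma T/2\qquad\text{and}\qquad L_T(x)<\sum_{s<T}\alpha_sL_s(x).$$

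*The second inequality holds for every probability vector $\alpha$ whose mean age $\sum_s\alpha_s(T-s)$ is at least $T/3$. The polynomial-time variant gives the same conclusions with $D$ replaced by $k\gamma^{-2}$.*

*Proof.* Here $M=O(D\ln(2kT/\gamma))$, so $T\ge32M\gamma^{-2}$ when $\kappa$ is large enough. Then $M/\eta\le\gamma T/8$, and also $24\sigma T\le\gamma T/8$. By (3.9), $\ln Z_r\le-\frac78\eta\gamma$. Inequality (3.7) becomes

$$L_T(x)\le L_s(x)-\tfrac78\gamma(T-s)+\tfrac14\gamma T\qquad(0\le s<T).$$

The case $s=0$ gives the first claim. Averaging with the weights $\alpha_s$ gives the second, since $7/24>1/4$. For $q=\lceil\sqrt k\,\rceil$ the argument is the same, with $M=O(k\gamma^{-2}\ln(2kT/\gamma))$. □

The two conclusions correspond to Lemmata 3.9 and 3.8 of [1], with an empty exceptional set in place of an exponentially small one. The averaging over $s$ is the usual passage from interval bounds to discounted ones (see, *e.g.*, [20]).

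With the same parameters and any $T$, (3.6) bounds the fraction of unimproved points by $\exp(1-7\gamma^2T/32)$. This is below $1/m$ for some $T=O(\gamma^{-2}\ln m)$. Together with Theorem 3.2, it proves the upper bound in (1.1).

## 4 Hard Instances

One might suspect that the exponents in $k^{2/3}\gamma^{-4}$ are artefacts of the analysis, since $O(\gamma^{-2})$ rounds suffice for one cluster. We now show that they are necessary. As in [13], we chain two-sided games along a binary tree. The additional task here is to realize the chain with a few slowly moving centers, without ever raising the loss of the points left behind.

Throughout this Section, $\gamma\le1/1408$ and $H=\lfloor1/(1408\gamma)\rfloor\ge1$.

### 4.1 Ladders

**Definition 4.1.** *A ladder with $B$ rungs and $k$ centers consists of vectors $\psi(x)$, $x\in\{0,1\}^B$, of norm at most $2$ and with first coordinate $1$, and of a procedure that moves $k$ vectors $\vartheta^i$ by at most $1$ each per round. Put $f(x)=\min_i\vartheta^i\cdot\psi(x)$. Initially $f\equiv0$. The procedure consists of $B$ walks separated by pauses, with the following properties.*

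1. *In walk $j$, an integer $\xi$ starts at $0$ and changes in each round by a freely chosen sign, until $|\xi|=H$. The two signs give opposite displacements of the $\vartheta^i$. Throughout the walk, $\max f\ge(j-1)H+|\xi|$.*
2. *In the pause after walk $j$, no round increases $f$ at any point, and $\max f\ge jH$.*
3. *The first $j$ pauses last at most $11jH^2$ rounds in total.*

We call $\vartheta^i\cdot\psi(x)$ the *value* of center $i$ at $x$. Using the first coordinate, all the values of a center can be shifted at unit speed. A change does not increase $f(x)$ if each value raised at $x$ was already at least as large as some value at $x$ that is not raised.

**Lemma 4.1.** *A ladder with $B\ge1$ rungs and $k$ centers exists in each of the following cases:*

*(a) $k\ge2$ and $B\le H^2$;*

*(b) $k\ge2K\lceil\sqrt K\,\rceil+2$ and $B\le KH^2$, for some integer $K\ge1$;*

*(c) $k\ge2B+2$.*

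*Proof.* Surplus centers duplicate another center. The *winning bit* of walk $j$ is $0$ if the walk ends at $\xi=H$, and $1$ otherwise. The *survivors* are the points that agree with all the winning bits so far.

*Case (a).* Use one further coordinate for each nonempty binary string of length at most $B$. Let $\psi(x)$ equal $1/H$ on the prefixes of $x$, and $0$ on the other strings. Since $B\le H^2$, we have $\|\psi(x)\|\le\sqrt2$.

Let $h=(j-1)H$. At the start of walk $j$, center $b\in\{0,1\}$ has value $h$ on the survivors with $x_j=b$, and value $h+2H$ on the other survivors. For $j=1$, this defines the initial position. The walk shifts center $0$ by $\xi$ and center $1$ by $-\xi$. A survivor then has $f(x)=h+(-1)^{x_j}\xi$, which gives property 1.

When the walk ends, both centers have value $h+H$ on the new survivors. In the pause, we raise center $b$ by $2H$ on the survivors with $x_{j+1}\ne b$. These points are described by a single prefix, so this takes $2H^2$ rounds. At each such point the other center is not raised, so $f$ does not change.

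*Case (b).* Group the bits into consecutive *batches* of $K$, the last one possibly shorter. There are at most $H^2$ batches. Besides the first coordinate, use two groups of coordinates.

- There is one coordinate for each pair $(j,b)$. On it, $\psi(x)$ equals $1/(H\sqrt K)$ if $x_j=b$, and $0$ otherwise.
- There is one coordinate for each string whose length is a positive multiple of $K$ and at most $B$. On it, $\psi(x)$ equals $1/H$ if the string is a prefix of $x$, and $0$ otherwise.

Each group contributes at most $1$ to $\|\psi(x)\|^2$, so $\|\psi(x)\|\le\sqrt3$.

The centers are a *keeper*, a *collector*, and $J=\lceil\sqrt K\,\rceil$ teams of $2K$ centers. The teams serve the batches in cyclic order. The value of a team center is a constant, its *level*, plus a nonnegative function, its *gap*. The keeper has a level and gap zero. For each bit $j$ of the batch it serves, a team has two centers $(j,0)$ and $(j,1)$, and the gap of $(j,b)$ is $2KH\cdot\mathbf 1[x_j\ne b]$. Initially each team has the gaps for its first batch, or zero gaps if it has no batch.

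Consider a batch preceded by $h_0/H$ walks, and let $V$ be the set of survivors when it begins. We maintain the following invariant at the start of each walk $j$ of the batch, where $h=(j-1)H$.

- The centers $(j,0)$ and $(j,1)$ have level $h$.
- The centers of the losing bits of earlier walks in this batch are *retired*. Their levels lie in $[h_0-H,\,h]$.
- The keeper and all other team centers have level $h+H$.
- The collector has value $h_0+KH$ on $V$, and at most $h_0-H$ outside $V$.

For $j=1$, the invariant defines the initial position, and it gives $f\equiv0$.

The walk shifts $(j,0)$ by $\xi$ and $(j,1)$ by $-\xi$. At a survivor $x$, the center $(j,x_j)$ has value $h+(-1)^{x_j}\xi$. Every other center has value at least $h+H$ at $x$. Indeed, $(j,1-x_j)$ and the retired centers have gap $2KH$ at $x$ and level at least $h_0-H$, so their values, like that of the collector, are at least $h_0+KH\ge h+H$. This proves property 1.

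When the walk ends, its losing center retires. The keeper and all team centers that are not retired now have level $h'=h+H$. If the batch is finished and another one follows, then $h'=h_0+KH$. In that case, with $V'\subset V$ the new set of survivors, we perform three operations.

1. *Update the collector.* Raise it by $3KH$ on $V'$, then lower it by $2KH$ on $V$. This takes at most $5KH^2$ rounds. The raise does not increase $f$, because it starts from $h'$, the value of the keeper. The collector ends with value $h'+KH$ on $V'$, and at most $h_0-H$ elsewhere.

2. *Release the retired centers.* Raise their levels to $h'$, in at most $2KH$ rounds. On $V'$, their values are at least that of the keeper. Outside $V'$, they are at least that of the collector. So $f$ does not increase.

3. *Prepare the gaps.* Each team that has served a batch and has another to serve moves its gaps by a fraction $1/J$ of the segment from the old gaps to the new ones. A gap corresponds to a multiple of one coordinate vector, of norm $2KH^2\sqrt K$. The segment thus has length at most $3KH^2\sqrt K$, and the operation takes at most $3KH^2$ rounds. Gaps stay nonnegative, so the values involved never fall below that of the keeper, and $f$ is unchanged. This operation occurs $J$ times between two services of a team, so each team is ready in time.

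Every pause ends by raising by $H$, in $H$ rounds, the keeper and all team centers that are not retired, except $(j+1,0)$ and $(j+1,1)$. This does not increase $f(x)$, because $(j+1,x_{j+1})$ keeps the value $h'$ at $x$. The invariant is now restored.

All values at the new survivors stay at least $h'$ throughout the pause, so property 2 holds. The pauses take $H$ rounds per walk, plus at most $10KH^2$ rounds per completed batch, so property 3 holds.

*Case (c).* Use the construction of (b) with $K=B$. There is a single batch, so one team is enough. □

### 4.2 Lower bound for $k$-means

**Lemma 4.2.** *If a ladder with $B$ rungs and $k$ centers exists and $m\ge2^B$, then $T^*(m,k,\gamma)\ge BH/(128\gamma)$.*

*Proof.* Put $\gamma'=32\gamma\le1/(44H)$ and $T_1=\lfloor BH/(4\gamma')\rfloor$. Fix any weighting rule.

We first play with the loss $\tilde f_t$, obtained from the ladder's $f_t$ by a common shift of all centers. In round $t$, after the ladder's move, we shift every center by $-w_t\cdot(f_{t+1}-f_t)-\gamma'$. The advantage for $\tilde f$ is then exactly $\gamma'$. Since $|f_{t+1}-f_t|\le2$, each center moves by at most $4$ per round. We have

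$$\max\tilde f_t=\max f_t-\sum_{r<t}w_r\cdot(f_{r+1}-f_r)-\gamma't . \tag{4.1}$$

Let $j$ be the number of completed walks, and put $X=jH+\xi^2/H$, where $\xi$ is reset to $0$ when a walk is completed. This reset does not change $X$. By properties 1 and 2, $\max f\ge X$.

Consider a round of a walk. Averaged over the two signs, $X$ increases by $1/H$. Averaged in the same way, $f(x)$ does not increase, because it is concave in the centers. Having seen $w_t$, we can therefore choose a sign such that

$$\tfrac12(X_{t+1}-X_t)-w_t\cdot(f_{t+1}-f_t)\ \ge\ \frac1{2H}\ \ge\ \gamma' .$$

In a round of a pause, $X$ is constant and $w_t\cdot(f_{t+1}-f_t)\le0$. There have been at most $11jH^2$ such rounds. Inserting these facts in (4.1) gives

$$\max\tilde f_t\ \ge\ \tfrac12X_t-11jH^2\gamma'\ \ge\ jH/4\ \ge\ 0 .$$

If the last walk ends before round $T_1$, then $\max\tilde f\ge BH/4$ at that time. From then on we only apply the common shift $-\gamma'$. In all cases $\max\tilde f_t\ge0$ for every $t\le T_1$, while $\tilde f_0\equiv0$.

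It remains to present this game to the rule as a $k$-means run. Place the point $x$ at $\hat x=(R\psi(x)/2,\ 0)$. Represent the shifted center $\vartheta$ by

$$\mu=\big(v,\ \sqrt{R^2-\|v\|^2}\big),\qquad v=-\vartheta/(16R).$$

During $T_1$ rounds the centers stay within $4T_1$ of their initial positions, so $R$ can be fixed in advance such that $\|v\|\le R/2$ throughout. The map $v\mapsto\mu$ is 2-Lipschitz on this range. Thus points and centers lie in the ball of radius $R$, and each $\mu$ moves by at most $1/(2R)$ per round. By (2.1), the run has unit steps. Finally,

$$\tfrac12\|\hat x-\mu\|^2=\tfrac12\|\hat x\|^2+\tfrac12R^2+\tfrac1{32}\,\vartheta\cdot\psi(x),$$

so $L_t-L_0=\tilde f_t/32$. The advantage is exactly $\gamma$ in every round, and at every round $t\le T_1$ some point has $L_t(x)\ge L_0(x)$. Hence $T^*\ge T_1+1\ge BH/(128\gamma)$. □

**Theorem 4.1.** *For all $k\ge2$, $m\ge2$ and $0<\gamma\le1/1408$,*
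$$T^*(m,k,\gamma)=\Omega\big(\gamma^{-2}\min\{\ln m,\ k+k^{2/3}\gamma^{-2}\}\big).$$

*Proof.* We have $H=\Omega(1/\gamma)$. For $k<6$, Lemma 4.1(a) provides ladders for all $B\le H^2$. For $k\ge6$, the integer $K=\lfloor(k/6)^{2/3}\rfloor$ satisfies $2K\lceil\sqrt K\,\rceil+2\le6K^{3/2}\le k$. Cases (b) and (c) then provide ladders for all $B\le\max\{KH^2,\lfloor k/2\rfloor-1\}$.

In both situations, ladders exist for all $B$ up to some $B_{\max}=\Omega(k+k^{2/3}\gamma^{-2})$. Apply Lemma 4.2 with $B=\min\{B_{\max},\lfloor\log_2m\rfloor\}$. □

This completes the proof of (1.1).

## 5 Conclusion

For $k$-means and mixture losses with bounded steps, the boosting property of weighted clustering holds in a stronger form than exponential decay. Suitable weights improve every point after a number of rounds that depends only on $k$ and $\gamma$. For $k$-means with $k\ge2$, that number is $k\gamma^{-2}+k^{2/3}\gamma^{-4}$ up to a logarithm. In particular, the exponent of $1/\gamma$ is at most $2$ for one cluster and is $4$ from two clusters on.

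These are worst-case results about an arbitrary clustering step, and we report no experiments. They improve on $\gamma^{-2}\ln m$ only for very large point sets, with $\ln m$ above about $D\ln(2k/\gamma)$. Theorem 4.1 shows that for $\ln m\le D$ no rule can gain more than a constant factor. Two questions remain open: whether the logarithm in (1.1) is needed, and whether a polynomial-time rule can attain $k^{2/3}$ in place of $k$.
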